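\documentclass[12pt]{amsproc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\mL}{\mathcal{L}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Reg}{Reg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title[Unicast Service in Coarse Correlated Equilibria]{Deterministic Implementation of Efficient Unicast Service in Coarse Correlated Equilibria with Three or More Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sinha and Anastasopoulos designed mechanisms for unicast service whose pure Nash equilibria maximise social welfare. For $N\ge3$ agents with quasi-linear utilities and continuous, concave, non-decreasing valuations, we construct a mechanism in which pure Nash equilibria exist and every \emph{coarse correlated} equilibrium (with finite mean) maximises welfare with probability one. The mechanism is deterministic and continuous, uses $O(N)$ numbers per agent, and is feasible and strongly budget balanced at every message profile. Its equilibria are individually rational in expectation. In an $\varepsilon$-equilibrium the expected welfare loss is at most $N^2\varepsilon$, so all no-regret learning is asymptotically efficient on average. Given a bound on marginal valuations, the message sets can be made compact and the agents have efficient no-regret algorithms. Among continuous mechanisms with compact message sets, even randomised ones, the factor $N^2$ is optimal on the worst network, and for two agents on one link no finite factor is compatible with budget balance at every profile.
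\end{abstract}

\maketitle

\section{Centralised Problem}\label{secCP}

We use the network model of Sinha and Anastasopoulos \cite{SA14}. Agent $i\in\mN=\{1,\dots,N\}$ transmits at rate $x_i$ along a fixed non-empty route $\mL_i$ in a finite set $\mL$ of links. Link $l$ has capacity $c^l>0$, its set of users is $\mN^l$, and a unit of rate of $j\in\mN^l$ occupies $\alpha^l_j>0$ units of it. The feasible allocations form the polytope
\[
X=\Big\{x\in\R^N_+ : \sum_{j\in\mN^l}\alpha^l_jx_j\le c^l\quad\forall\, l\in\mL\Big\}.
\]
Fix $D$ with $X\subset[0,D]^N$. Agent $i$ has a private valuation $v_i:\R_+\to\R$. For a vector $x$ we write $v_i(x)$ for $v_i(x_i)$. The designer wishes to solve
\begin{equation}\label{CP}
W^\star=\max_{x\in X}W(x),\qquad W(x)=\sum_{i\in\mN}v_i(x).\tag{CP}
\end{equation}
The \emph{welfare loss} of $x\in X$ is $\ell(x)=W^\star-W(x)$.

\subsection{Assumptions}
\begin{enumerate}
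\item[(B1)] Each $v_i$ is continuous, concave and non-decreasing, and is normalised by $v_i(0)=0$.
\item[(B2)] Agent $i$ has utility $v_i(x_i)-t_i$ when he pays the tax $t_i\in\R$, and he ranks random outcomes by expected utility.
\end{enumerate}
In \cite{SA14} valuations are also strictly increasing, strictly concave and twice continuously differentiable, with finite slope at zero, and every link must have two active users at the optimum. None of this is needed here.

\subsection{Optimality conditions}
We use the KKT conditions in the following form.

\begin{lemma}[Supporting Prices]\label{lemKKT}
For each solution $x^\star$ of \eqref{CP} there is $\gamma\in\R^N_+$ such that
\[
v_i(y)\le v_i(x_i^\star)+\gamma_i(y-x_i^\star)\quad\forall\, i\in\mN,\ y\ge0,
\qquad \gamma\cdot(z-x^\star)\le0\quad\forall\, z\in X.
\]
If the valuations are $M$-Lipschitz, one can take $\gamma\in[0,M]^N$.
\end{lemma}
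\begin{proof}
Small positive rates satisfy the capacity constraints strictly. By Slater's theorem there are multipliers $\lambda_l\ge0$, vanishing on the links that are slack at $x^\star$, such that $x^\star$ maximises the Lagrangian over $\R^N_+$. Put $\gamma_i=\sum_{l\in\mL_i}\lambda_l\alpha_i^l$. The Lagrangian is separable, which gives the first inequality. Also $\gamma\cdot z\le\sum_l\lambda_lc^l=\gamma\cdot x^\star$. If $v_i$ is $M$-Lipschitz and $\gamma_i>M$, then $x_i^\star=0$, and lowering $\gamma_i$ to $M$ preserves both inequalities.
\end{proof}

\section{Different Notions of Implementation}\label{secnotions}

A mechanism consists of message sets $\mS_i$, an allocation rule $x(s)\in X$ and taxes $t_i(s)$, for $s\in\mS=\times_i\mS_i$. It induces the game with payoffs $u_i(s)=v_i(x(s))-t_i(s)$. It has \emph{strong budget balance} (SBB) at $s$ if $\sum_it_i(s)=0$.

The main theorems of \cite{SA14}, Theorems 3.1 and 4.1 there, state that every pure Nash equilibrium (NE) of their mechanisms is efficient and individually rational, with weak or strong budget balance at equilibrium. Those authors point out that NE is hard to justify when valuations are private. We use a solution concept that agents can reach without knowing each other's valuations.

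\subsection{Regret and coarse correlated equilibria}
Throughout, distributions on $\mS\subset\R^k$ have finite mean; this makes all expected payoffs in our mechanism well defined. The \emph{regret} of agent $i$ under a distribution $\mu$ is
\[
\Reg_i(\mu)=\sup_{s_i'\in\mS_i}\E_{s\sim\mu}\big[u_i(s_i',s_{-i})-u_i(s)\big].
\]
For $\varepsilon\ge0$, call $\mu$ an \emph{$\varepsilon$-CCE} if every regret is at most $\varepsilon$. A $0$-CCE is a \emph{coarse correlated equilibrium} (CCE) \cite{MV}. Pure NE, mixed NE and correlated equilibria are all CCE. If $\mu$ is the empirical distribution of $T$ rounds of play, then $\Reg_i(\mu)$ is agent $i$'s average external regret. Mixed strategies used as arguments of $u_i$ denote expectations.

\subsection{Nash implementation is not enough}
Both mechanisms of \cite{SA14} have a CCE that is inefficient with probability one. Take three agents on one link with $c=\alpha_i=1$, and let $v_i(y)=2y-y^2/2$ on $[0,1]$. The optimum is $(\frac13,\frac13,\frac13)$.

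Suppose that the agents other than $i$ quote the price $5/3$ and positive demands. The link is then full, and demands $y$ give $x_i=y_i/\sum_jy_j$. Up to a term he cannot affect, agent $i$ receives $-\frac12(x_i-\frac13)^2$ minus non-negative penalties. These vanish if he also quotes $5/3$ and, in the second mechanism, the correct scaling factor.

Let all agents do so, with demands $\xi\,(\frac14,\frac13,\frac5{12})$, where $\xi$ is uniform on $\{1,5\}$. Then $\frac12(x_i-\frac13)^2\le\frac1{288}$ for each $i$. Under any fixed demand of agent $i$, the ratio $x_i/(1-x_i)$ is five times as large for $\xi=1$ as for $\xi=5$. So $x_i\notin(\frac16,\frac12)$ in at least one case, and $\E\frac12(x_i-\frac13)^2\ge\frac1{144}$. This distribution is therefore a CCE.

Section~\ref{secmech} gives a mechanism with no inefficient CCE for $N\ge3$. Section~\ref{seclearn} treats learning, and Section~\ref{seclower} gives lower bounds.

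\section{A Deterministic Mechanism with Strong Budget Balance}\label{secmech}

In this section and the next, $N\ge3$.

\subsection{Information assumptions}
The designer knows $X$ and knows that (B1) and (B2) hold. The \emph{general version} of the mechanism uses nothing else and induces the game $\mG$. The \emph{bounded version} is for a designer who also knows that all valuations are $M$-Lipschitz, where $M>0$. It has compact message sets and induces the game $\mG_M$.

\subsection{Mechanism}
Messages have up to three parts.
\begin{itemize}
\item Every agent $i$ sends a \emph{proposal} $z^i\in X$.
\item Agent $N$, called the \emph{chair}, sends weights $\omega\in\R_+^N$ with $\sum_j\omega_j=1$.
\item Each agent $r\in\{1,2,3\}$ sends a \emph{report}, consisting of a triple $(\beta^r_n,a^r_n,e^r_n)\in\R_+\times[0,D]\times\R_+$ for every $n\in\mN$. In the bounded version, $\beta_n^r\le M$ and $e^r_n\le MD$.
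\end{itemize}
Thus nobody sends more than $5N$ numbers. A report defines the functions
\[
\hat v^r_n(z)=\beta^r_n\min(z_n,a^r_n),\qquad \hat W^r=\sum_{n\in\mN}\hat v_n^r .
\]
One may read $\hat v_n^r$ as a guess of $v_n$, and $e_n^r$ as a guess of $v_n(x^\star)$. Put $b_n^r=\beta_n^r$ in the general version and $b^r_n=M$ in the bounded version.

The allocation is
\[
x(s)=\sum_{j\in\mN}\omega_jz^j.
\]
For distinct $i,j$, let $r(i,j)$ be the least element of $\{1,2,3\}\setminus\{i,j\}$. An agent's tax is what he pays minus what he receives under the following rules.
\begin{enumerate}
\item[(T1)] For each ordered pair $n\ne j$, with $r=r(n,j)$, agent $n$ pays $\hat v^r_n(z^n)/N^2$ to agent $r$, and agent $r$ pays $\hat v^r_n(z^j)/N^2$ to agent $j$.
\item[(T2)] For each $j<N$, with $r=r(j,N)$, the chair pays agent $r$ the possibly negative amount
\begin{align*}
Q_j={}&\Big(\omega_j-\frac1N\Big)\Big[\Big(\hat v^r_j+\hat v^r_N-\frac{\hat W^r}N\Big)(z^j)-e^r_j\Big]\\
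&+\frac1N\Big(\omega_N-\frac1N\Big)\big(\hat v^r_N-\hat v^r_j\big)(z^N).
\end{align*}
\item[(T3)] For each $j<N$, with $r=r(j,N)$, the chair pays agent $r$ the amount
\[
R_j=\omega_j(1-\omega_j)\sum_{n\in\mN}b_n^r\,|z^j_n-z^N_n|.
\]
\end{enumerate}

To see the idea, suppose that a uniformly random proposal were carried out and that the reports were correct. Then (T1) would make each proposer's objective equal to $W/N^2$. A single report is too short to be correct, but a \emph{random} report can be correct on average, and the proof needs correct reports only as deviations. Rules (T2) and (T3) take the place of the lottery. Through (T2) a third party can profit from any bias in the weights. Rule (T3) charges the chair for the gain from averaging different proposals.

We record one identity. If every $Q_j$ is evaluated with the same functions $\hat v_n$, of any form, and the same numbers $e_n$, then
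\begin{equation}\label{eqQ}
\sum_{j<N}Q_j=\sum_{j<N}\Big(\omega_j-\frac1N\Big)\big[\hat v_j(z^j)-e_j\big]
+\sum_{j\in\mN}\Big(\omega_j-\frac1N\Big)\Big(\hat v_N-\frac{\hat W}N\Big)(z^j).
\end{equation}
This follows from $\frac1N\sum_{j<N}(\hat v_N-\hat v_j)=\hat v_N-\hat W/N$.

\subsection{Results}

\begin{theorem}[Full Implementation]\label{thmain}
Let $N\ge3$ and assume \textup{(B1)} and \textup{(B2)}. The following hold for $\mG$, and also for $\mG_M$ if the valuations are $M$-Lipschitz.
\begin{enumerate}[\upshape(a)]
\item Allocation and taxes are continuous. At every message profile the allocation is feasible and SBB holds.
\item Every solution of \eqref{CP} is the allocation of a pure NE.
\item Every distribution $\mu$ on $\mS$ with finite mean satisfies
\begin{equation}\label{eqmain}
\E_\mu\,\ell(x(s))\le N\sum_{i\in\mN}\Reg_i(\mu).
\end{equation}
In particular, an $\varepsilon$-CCE has expected loss at most $N^2\varepsilon$, and in a CCE the allocation solves \eqref{CP} with probability one.
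\item In every CCE, each agent has non-negative expected utility.
\end{enumerate}
\end{theorem}

We prove the theorem through a series of lemmas. The main step is Lemma~\ref{lemdev}.

\begin{lemma}[Feasibility and Budget Balance]\label{lemPF}
Part \textup{(a)} of Theorem~\ref{thmain} holds.
\end{lemma}
\begin{proof}
All the formulas are continuous. The allocation is a convex combination of points of $X$, and every payment goes from one agent to another.
\end{proof}

\begin{lemma}[Random Reports]\label{lemrep}
If $v_n$ is $M$-Lipschitz, there is a random variable $a_n\in[0,D]$ with $\E[M\min(y,a_n)]=v_n(y)$ for all $y\in[0,D]$.
\end{lemma}
\begin{proof}
The right derivative $v_n'$ is right-continuous and non-increasing, with values in $[0,M]$. So there is $a_n\in[0,D]$ with $\Pr(a_n>y)=v_n'(y)/M$ for $0\le y<D$. Then $\E[M\min(y,a_n)]=\int_0^yv_n'=v_n(y)$.
\end{proof}

\begin{lemma}[Gain from Averaging]\label{lemavg}
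If $v_n$ is $M$-Lipschitz and $x=\sum_j\omega_jz^j$, then
\[
0\le v_n(x)-\sum_{j\in\mN}\omega_jv_n(z^j)\le M\sum_{j<N}\omega_j(1-\omega_j)\,|z_n^j-z_n^N|.
\]
\end{lemma}
\begin{proof}
The left inequality is concavity. Since $v_n$ is non-decreasing and $M$-Lipschitz, the middle expression is at most
\[
M\sum_j\omega_j(x_n-z_n^j)^+\le M\sum_{j,k}\omega_j\omega_k(z^k_n-z^j_n)^+=M\sum_{j<k}\omega_j\omega_k|z_n^k-z_n^j|.
\]
Now use $|z^k_n-z^j_n|\le|z^k_n-z_n^N|+|z^j_n-z^N_n|$ and $\sum_{k\ne j}\omega_k=1-\omega_j$.
\end{proof}

\begin{lemma}[Fixed Deviations]\label{lemdev}
Let the valuations be $M$-Lipschitz. In each of $\mG$ and $\mG_M$ there are mixed strategies $\sigma_i$ of bounded support such that
\begin{equation}\label{eqdev}
\sum_{i\in\mN}u_i(\sigma_i,s_{-i})\ge\frac1NW^\star+\Big(1-\frac1N\Big)W(x(s))\qquad\forall\, s\in\mS.
\end{equation}
\end{lemma}
\begin{proof}
Fix a solution $x^\star$ and write $v_n^\star=v_n(x^\star)$. Under $\sigma_i$, agent $i$ proposes $x^\star$. If he sends a report, he uses $\beta_n=M$, $e_n=v_n^\star$ and the random $a_n$ of Lemma~\ref{lemrep}, so that his reported functions have mean $v_n$. If he is the chair, he independently draws $\omega$ uniformly from the $N$ unit vectors.

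Fix $s$. Below, $z^j$, $\omega$ and $\hat v^r$ refer to $s$. We split the left side of \eqref{eqdev} into four parts, evaluating each agent's share at his own deviation.

\emph{Valuations.} An agent $i<N$ who deviates obtains the allocation $\omega_ix^\star+\sum_{j\ne i}\omega_jz^j$. The chair obtains a uniformly random one of $z^1,\dots,z^{N-1},x^\star$. By concavity these terms add up to at least
\begin{align*}
P_0={}&\sum_{i<N}\Big(\sum_{j\in\mN}\omega_jv_i(z^j)+\omega_i\big[v_i^\star-v_i(z^i)\big]\Big)\\
&+\frac1N\sum_{j\in\mN}v_N(z^j)+\frac1N\big[v_N^\star-v_N(z^N)\big].
\end{align*}

\emph{Rule \textup{(T1)}.} For a pair $(n,j)$, the agents $n$, $j$ and $r=r(n,j)$ are distinct. When $n$ deviates he pays $\hat v_n^r(x^\star)/N^2$, and when $j$ deviates he receives the same amount. These terms cancel. When $r$ deviates, his expected net receipt is $[v_n(z^n)-v_n(z^j)]/N^2$. The sum over all pairs is
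\[
P_1=\frac1N\sum_{n\in\mN}v_n(z^n)-\frac1{N^2}\sum_{j\in\mN}W(z^j).
\]

\emph{Rule \textup{(T2)}.} When the chair deviates, each weight has mean $1/N$, so his expected payment is zero. When $r(j,N)$ deviates, $\omega$, $z^j$ and $z^N$ do not change. As $Q_j$ is linear in $(\hat v^r,e^r)$, identity \eqref{eqQ} gives the total
\[
P_2=\sum_{j<N}\Big(\omega_j-\frac1N\Big)\big[v_j(z^j)-v_j^\star\big]
+\sum_{j\in\mN}\Big(\omega_j-\frac1N\Big)\Big(v_N-\frac WN\Big)(z^j).
\]

\emph{Rule \textup{(T3)}.} When the chair deviates, his weights are $0$ or $1$ and he pays nothing. When $r(j,N)$ deviates, he receives $R_j$ with every $b_n^r$ equal to $M$. Put $A=\sum_j\omega_jW(z^j)$. By Lemma~\ref{lemavg}, the total $P_3$ of these receipts satisfies $P_3\ge W(x(s))-A\ge0$.

Adding the expressions for $P_0$ and $P_2$ gives
\[
P_0+P_2=\Big(1-\frac1N\Big)A+\frac1N\sum_{n\in\mN}\big[v_n^\star-v_n(z^n)\big]+\frac1{N^2}\sum_{j\in\mN}W(z^j).
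\]
Hence $P_0+P_1+P_2=(1-\frac1N)A+\frac1NW^\star$. Since $P_3\ge(1-\frac1N)(W(x(s))-A)$, we obtain \eqref{eqdev}.
\end{proof}

\begin{lemma}[Existence]\label{lemexis}
Every solution $x^\star$ of \eqref{CP} is the allocation of a pure NE.
\end{lemma}
\begin{proof}
Take $\gamma$ from Lemma~\ref{lemKKT}, with $\gamma\in[0,M]^N$ in the bounded version. Let every proposal be $x^\star$, every weight be $1/N$, and every report be $(\beta_n,a_n,e_n)=(\gamma_n,D,\gamma_nx_n^\star)$. The allocation is $x^\star$, and $\hat v^r_n(z)=\gamma_nz_n$ on $X$. Define the linear functions $h_i(z)=\gamma_iz_i-\gamma\cdot z/N$.

Let agent $i$ deviate to any message, with proposal $x^\star+d$. For a pair with $r(n,j)=i$ we still have $z^n=z^j$, so his net payment for that pair under (T1) is zero, whatever he reports. His other payments under (T1) have net amount $h_i(x^\star+d)/N$. They therefore rise by $h_i(d)/N$.

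Suppose that $i<N$. He receives nothing under (T2), since the weights are uniform. He receives nothing under (T3), since $r(j,N)=i$ implies $z^j=z^N$. His valuation rises by at most $\gamma_id_i/N$. So he gains at most
\[
\frac{\gamma_id_i-h_i(d)}N=\frac{\gamma\cdot d}{N^2}\le0 .
\]

Suppose that $i=N$, with new weights $\omega$. His valuation rises by at most $\omega_N\gamma_Nd_N$. Before the deviation he paid nothing under (T2) and (T3). By \eqref{eqQ} and $\sum_j(\omega_j-\frac1N)=0$, he now pays $(\omega_N-\frac1N)h_N(d)$ under (T2). He pays a non-negative amount under (T3). So he gains at most
\[
\omega_N\big(\gamma_Nd_N-h_N(d)\big)=\frac{\omega_N}N\,\gamma\cdot d\le0.\qedhere
\]
\end{proof}

\begin{lemma}[Individual Rationality]\label{lemIR}
For every $\mu$ and $i$, we have $\E_\mu u_i\ge-\Reg_i(\mu)$.
\end{lemma}
\begin{proof}
Let agent $i$ propose $0$. If he sends a report, let all its entries be $0$. If he is the chair, let $\omega$ be a uniformly random unit vector. Against any $s_{-i}$ his expected tax is zero and his valuation is non-negative.
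\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmain}]
Parts (a), (b) and (d) follow from Lemmas~\ref{lemPF}, \ref{lemexis} and \ref{lemIR}. For (c), suppose first that the valuations are Lipschitz. By SBB, $\sum_iu_i(s)=W(x(s))$. Subtracting this from \eqref{eqdev} gives
\[
\sum_{i\in\mN}\big[u_i(\sigma_i,s_{-i})-u_i(s)\big]\ge\frac1N\,\ell(x(s)).
\]
By Fubini's theorem, the $\mu$-expectation of the $i$th bracket is at most $\Reg_i(\mu)$. This proves \eqref{eqmain}.

For general valuations in $\mG$, apply this case to $v_i^k(y)=\min(v_i(y),ky)$. These functions satisfy (B1), are $k$-Lipschitz, and converge to $v_i$ uniformly on $[0,D]$ by Dini's theorem. The mechanism does not depend on $k$, so both sides of \eqref{eqmain} converge. Finally, $\ell\ge0$ on $X$, so zero expected loss means zero loss almost surely.
\end{proof}

\section{Learning in the Bounded Mechanism}\label{seclearn}

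Applied to empirical distributions, \eqref{eqmain} shows that the average welfare loss tends to zero along any play in which no agent has positive average regret in the limit. The payoffs are not concave in an agent's own message, so we must still show that small regret can be attained efficiently.

\subsection{Information assumptions}
The game $\mG_M$ is played for a known number $T\ge2$ of rounds, and the messages are announced after each round. An agent knows the mechanism and can evaluate his own valuation. He knows nothing else about the other valuations.

\subsection{Results}
We use two standard bounds on total regret over $T$ rounds. For concave payoffs with supergradients of norm at most $K$, on a compact convex set of diameter $\Delta$, projected supergradient ascent has regret $O(K\Delta\sqrt T)$ \cite{Zin}. For $m$ experts with payoffs in $[-K,K]$, exponential weights has expected regret $O(K\sqrt{T\log m})$ \cite{CL}. Both bounds hold against opponents who react to past play.

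\begin{theorem}[Learning]\label{thlearn}
Let $N\ge3$, assume \textup{(B1)} and \textup{(B2)}, and let the valuations be $M$-Lipschitz. Each agent in $\mG_M$ has a randomised algorithm whose expected average regret, whatever the others do, is at most
\[
\mathrm{poly}(N)\,MD\sqrt{(\log T)/T}.
\]
Each round takes $\mathrm{poly}(N,T)$ elementary operations, evaluations of his valuation, and Euclidean projections on sets $\{z\in X:z_i=y\}$. If all agents use these algorithms, the expected average welfare loss obeys a bound of the same form.
\end{theorem}
\begin{proof}
Choose units so that $M=D=1$. For fixed $s_{-i}$ we can write
\[
u_i=F+\sum_{n\in\mN}H_n(\beta^i_n,a^i_n,e^i_n),
\]
where $F$ depends only on $z^i$ and, for the chair, on $\omega$. The $H_n$ are absent if $i>3$. All these functions are bounded by some $K=\mathrm{poly}(N)$ and are $K$-Lipschitz.

Once $z^i_i$ and $\omega$ are fixed, $F$ is concave and piecewise linear in $z^i$. Indeed, for $i<N$ a coordinate $n\ne i$ enters only through $\hat v_n^{r(n,i)}(z^i)/N^2$. For the chair, the terms of (T1) and (T2) involving $z_n^N$, for $n<N$, add up to $\omega_N\hat v_n^{r(n,N)}(z^N)/N$. Each $-R_j$ is also concave in $z^N$.

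Next, the chair need only compete with the unit vectors $\delta_1,\dots,\delta_N$ as weights. His payments under (T1) and (T2) are affine in $\omega$. Those under (T3) vanish at unit vectors, and by Lemma~\ref{lemavg} they are at least his own gain from averaging. Hence in every round
\[
F(z,\omega)\le\sum_j\omega_jF(z,\delta_j).
\]

Agent $i$ now runs one copy of supergradient ascent for $F$ on each non-empty slice $\{z\in X:z_i=y\}$ with $y\in\{0,\frac1T,\dots,1\}$. The chair runs one copy for each slice and each unit vector. The agent selects among these at most $N(T+1)$ copies by exponential weights. For each $H_n$ he separately runs exponential weights on the grid $\{0,\frac1T,\dots,1\}^3$.

Rounding $z_i$ down to the grid keeps $z$ in $X$. Rounding $z_i$ and the triples changes the total payoff of a fixed message by $O(NK)$. The two standard bounds therefore give expected total regret $\mathrm{poly}(N)\sqrt{T\log T}$. For the last claim, apply \eqref{eqmain} to the empirical distribution of play and take expectations.
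\end{proof}

\section{Limits on Other Mechanisms}\label{seclower}

In this section a mechanism may randomise its allocation, and $t_i(s)$ denotes the expected tax. Call it \emph{compact} if each $\mS_i$ is a compact metric space, the taxes are continuous, and the law of $x(s)\in X$ is weakly continuous in $s$. Given $M>0$, it has \emph{guarantee $C$} if, for all $M$-Lipschitz valuations satisfying (B1) and all $\varepsilon\ge0$, every $\varepsilon$-CCE has expected loss at most $C\varepsilon$. For $N\ge3$, our bounded version is compact and has guarantee $N^2$ on every network.

\begin{theorem}[Optimal Factor]\label{thlower}
Let $N\ge2$, and consider the network with constraints $x_1+x_j\le1$ for $j=2,\dots,N$. A compact mechanism with guarantee $C$ on this network has $C\ge N^2$, whether or not it is budget balanced or individually rational.
\end{theorem}

\begin{theorem}[Two Agents]\label{thtwo}
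For two agents with the constraint $x_1+x_2\le1$, no compact mechanism with SBB at every message profile has a finite guarantee.
\end{theorem}

Both proofs use linear valuations $v_i(y)=\theta_iy$ with positive slopes. These are uniform limits on $[0,1]$ of $\theta_ik(1-e^{-y/k})$, and a guarantee passes to uniform limits. So the theorems remain true if the guarantee is required only for smooth, strictly increasing and strictly concave valuations. By changing the unit of money we may give $M$ any convenient value.

\begin{lemma}[Certificate]\label{lemcert}
Let a compact mechanism have guarantee $C$. Let the slopes $\theta\in[0,M]^N$ have an optimum $x^\theta$, and let $g>0$ satisfy $\ell(x)\ge g|x_i-x_i^\theta|$ for all $x\in X$ and all $i$. Then there are weights $w_i\ge0$ with $\sum_iw_i\le C$ and a mixed NE $\sigma$, with allocation $x^\theta$ almost surely, such that:
\begin{enumerate}[\upshape(i)]
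\item for every $s$, $\ \sum_iw_i[u_i(\sigma_i,s_{-i})-u_i(s)]\ge\E\,\ell(x(s))$;
\item for every $i$ and every mixed strategy $\tau_i$,
\[
w_i\big[u_i(\sigma)-u_i(\tau_i,\sigma_{-i})\big]\ge g\,\E\big|x_i(\tau_i,\sigma_{-i})-x_i^\theta\big|;
\]
\item $x^\theta$ is optimal for every $\theta'\in[0,M]^N$ with $w_i|\theta_i'-\theta_i|\le g$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu$ range over distributions on $\mS$. Let $\nu=(\nu_i)$ range over tuples of non-negative Borel measures on the $\mS_i$ with total mass at most $C$. Both sets are convex and weak-$*$ compact. The function
\[
\Phi(\mu,\nu)=\sum_i\int\E_\mu\big[u_i(s_i',s_{-i})-u_i(s)\big]\,d\nu_i(s_i')-\E_\mu\,\ell(x(s))
\]
is affine and continuous in each argument. For each $\mu$, the guarantee gives
\[
\max_\nu\Phi(\mu,\nu)=C\max\{0,\max_i\Reg_i(\mu)\}-\E_\mu\,\ell(x(s))\ge0 .
\]
By the minimax theorem \cite{Sion}, some $\nu$ has $\Phi(\mu,\nu)\ge0$ for all $\mu$. Put $w_i=\nu_i(\mS_i)$, and put $\sigma_i=\nu_i/w_i$ when $w_i>0$. With these strategies fixed, the agents with $w_i=0$ play a continuous game on compact sets. It has a mixed NE \cite{Gli}, which we take as their $\sigma_i$. Point masses $\mu$ give (i).

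Integrate (i) against $(\tau_i,\sigma_{-i})$. The terms with index other than $i$ vanish by independence, and (ii) follows. By (ii), the agents with $w_i>0$ also play best responses, so $\sigma$ is an NE. Taking $\tau_i=\sigma_i$ shows that its allocation is $x^\theta$.

For (iii), let $G\ge0$ be the bracket in (ii). Under $\theta'$, the gain from deviating to $\tau_i$ is at most $-G+|\theta_i'-\theta_i|\,w_iG/g\le0$. So $\sigma$ is an NE for $\theta'$, and the guarantee makes its allocation optimal for $\theta'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thlower}]
Take $M=2N$, $\theta_1=2N-3$, and $\theta_j=2$ for $j\ge2$. Then $x^\theta=(0,1,\dots,1)$ and
\[
\ell(x)=x_1+2\sum_{j\ge2}(1-x_1-x_j).
\]
This is at least $x_1$ and at least each $1-x_j$ with $j\ge2$. So Lemma~\ref{lemcert} applies with $g=1$.

Suppose that $C<N^2$. Choose $w_i'>w_i$ with $\sum_iw_i'<N^2$. By the Cauchy--Schwarz inequality, $\sum_i1/w_i'>1$. Since $N\ge2$, the positive numbers $\kappa_i=\min(1,1/w_i')$ also have sum greater than $1$. Put $\theta_1'=\theta_1+\kappa_1$ and $\theta_j'=\theta_j-\kappa_j$ for $j\ge2$. By (iii), $x^\theta$ is optimal for $\theta'$. But under $\theta'$ the allocation $(1,0,\dots,0)$ has welfare larger by $\sum_i\kappa_i-1>0$, a contradiction.
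\end{proof}

\begin{proof}[Proof of Theorem~\ref{thtwo}]
Suppose that there is a guarantee $C$. Take $M=4$ and consider $\theta\in(2,3)^2$ with $\theta_1\ne\theta_2$. If $\theta_1>\theta_2$, then
\[
\ell(x)\ge(\theta_1-\theta_2)(1-x_1)\ge(\theta_1-\theta_2)x_2,
\]
and the other case is symmetric. So Lemma~\ref{lemcert} applies with $g(\theta)=|\theta_1-\theta_2|$. Fix a pair $(w,\sigma)$ for each such $\theta$. Each $w_i$ is at least $1$, since otherwise (iii) would let $\theta_i$ move past the other slope without changing the optimum. Write $u_i^\theta$ for the payoffs under $\theta$, and put $U(\theta)=u_1^\theta(\sigma)$.

Take $\theta$ and $\theta'$, with pairs $(w,\sigma)$ and $(w',\sigma')$, and let $\eta=\|\theta-\theta'\|_\infty$. Define
\[
G_i'=u_i^{\theta'}(\sigma')-u_i^{\theta'}(\sigma_i,\sigma'_{-i})\ge0,\qquad
d_i=\E\big|x_i(\sigma_i,\sigma'_{-i})-x_i^{\theta'}\big|\le1 .
\]
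Integrating (i) for $\theta$ against $\sigma'$ gives $\sum_iw_i(\eta d_i-G_i')\ge0$. Hence $G_1'+G_2'\le C\eta\max_id_i$. By (ii) for $\theta'$, we also have $g(\theta')d_i\le CG_i'$. Therefore
\begin{equation}\label{eqG}
G_1'+G_2'\le C\eta,\qquad\text{and}\qquad G_1'=G_2'=0\ \text{ if }\ C^2\eta<g(\theta').
\end{equation}
Define $G_i$ by exchanging the roles of $\theta$ and $\theta'$. It obeys the corresponding bounds.

At the profile $(\sigma_1,\sigma_2')$, agent $1$ with slope $\theta_1'$ has payoff $U(\theta')-G_1'$. By SBB at $\sigma$, agent $2$ with slope $\theta_2$ has payoff $\max(\theta_1,\theta_2)-U(\theta)-G_2$ there. By SBB and feasibility, these two payoffs add up to at most $\max(\theta_1',\theta_2)$. Thus
\begin{equation}\label{eqU}
U(\theta')-U(\theta)\le\max(\theta_1',\theta_2)-\max(\theta_1,\theta_2)+G_1'+G_2 .
\end{equation}

Use \eqref{eqU} in both directions, with $\theta'$ close to $\theta$. By \eqref{eqG} the last two terms vanish. So $U(\theta)-\theta_1$ is locally constant on the triangle $\theta_1>\theta_2$, and hence equals a constant $c_+$ there. Likewise $U$ equals a constant $c_-$ on the triangle $\theta_1<\theta_2$.

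For arbitrary $\theta$ and $\theta'$, \eqref{eqG} and \eqref{eqU} give $|U(\theta')-U(\theta)|\le(2C+1)\eta$. Approaching a point $(p,p)$ from the two triangles, we obtain $p+c_+=c_-$ for every $p\in(2,3)$. This is impossible.
\end{proof}

\section{Discussion and Generalizations}\label{secgen}

\subsection*{Relevant Literature}
The closest work on this model is \cite{SA14} and its successors. The mechanism of \cite{SA15} handles general linear constraints and has SBB off equilibrium when the demands are feasible. Heydaribeni and Anastasopoulos \cite{HA} restrict communication to a graph. Both papers concern pure NE.

Convergence for a class of adaptive dynamics is obtained in \cite{SA17}, under curvature bounds, by the contraction approach of Healy and Mathevet \cite{HM}. Garjani, Shokri and Kebriaei \cite{GSK} obtain a unique NE and the convergence of a specific algorithm for strongly concave valuations. Their mechanism grants every demand, so it can exceed capacity off equilibrium. Banerjee, Chen and Sun \cite{BCS} implement Maskin-monotonic rules in correlated equilibrium, using lotteries and a finite set of states. For CCE, proportional allocation is known to secure a constant fraction of the optimal welfare \cite{ST,CV,CST}. We know of no earlier deterministic, always feasible mechanism for \eqref{CP} in which equilibria exist and every CCE is efficient.

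Several ingredients are borrowed. Letting other agents set an agent's prices goes back to Hurwicz \cite{Hur} and Walker \cite{Wal}. Bids of the form $\beta\min(y,a)$ appear in the work of Jain and Walrand \cite{JW}, and the representation in Lemma~\ref{lemrep} is classical. So are random dictatorship, which motivates our allocation rule, and the general idea of replacing a designer's lottery by the players' own mixing. Inequality \eqref{eqdev} is a smoothness inequality in the style of Roughgarden \cite{Rou}. The cancellation under (T1) resembles the one in zero-sum polymatrix games \cite{CCDP}. Lemma~\ref{lemcert}(iii) is a quantitative use of Maskin's monotonicity argument \cite{Mas}, and the end of the proof of Theorem~\ref{thtwo} parallels the classical argument that two-agent Groves mechanisms cannot balance the budget.

\subsection*{Two agents and a seller}
The weak budget balance formulation of \cite{SA14} includes a seller who collects the taxes. If the seller may send messages, Theorem~\ref{thmain} also covers two users: treat him as a third agent with zero valuation on a private link. Every CCE is then efficient, and by part (d) his expected revenue is non-negative.

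\subsection*{What remains open}
Our messages have $O(N)$ entries, whereas those of \cite{SA14} have at most $|\mL_i|+2$. We do not know how short they can be under a linear guarantee. Theorem~\ref{thlower} fixes the best factor for the worst network, and particular networks may allow a smaller one. Theorem~\ref{thtwo} excludes a linear guarantee for two agents, but it does not exclude exact implementation in CCE with a slower rate.

\end{document}
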